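# Approximation Schemes for Bin Packing With Any Number of Colors: How Many Extra Colors per Bin Are Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bin packing with color constraints, where a bin may hold items of at most $p$ colors. An asymptotic approximation scheme is known when the total number of colors is constant. Without this bound there is none, unless P = NP. We determine, almost exactly, how far the color constraint must be relaxed to recover a scheme for any number of colors. Bins are never enlarged, and costs are compared with the optimum for $p$ colors per bin.

For identical bins, and for variable-sized bins with sizes in $[\varepsilon,1]$, we obtain cost $(1+\varepsilon)\mathrm{OPT}+\mathrm{poly}(1/\varepsilon)$ in two ways. With $p+1$ colors per bin, the time is $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input length. With $O(p\log(1/\varepsilon))$ colors per bin, the time is fully polynomial. Unless P = NP, the second result is impossible with $p\log^{1-\delta}(1/\varepsilon)$ colors per bin, for every fixed $p$ and $\delta\in(0,1)$, even with identical bins.

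## 1 Introduction

The input of the Variable-Sized Bin Packing Problem with Color Constraints (VBPCC) is written $I=(L,s,c,w,p)$. The list $L$ has $n$ items, and item $e$ has a rational size $s_e\in(0,1]$ and a color $c_e$. Bins come in finitely many sizes, each in unlimited supply. The smallest size is $w_1$ and the largest is 1. For a set $B$ of items, $s(B)$ is its total size and $w(B)$ is the smallest bin size that is at least $s(B)$.

A *$q$-packing* is a partition of $L$ into sets of size at most 1, each having at most $q$ colors. Its cost is the sum of $w(B)$ over its sets. We write $\mathrm{OPT}(I)$ for the least cost of a $p$-packing. The case of identical bins is also called class constrained bin packing. Both $p$ and the number $C$ of colors are part of the input. Logarithms are in base 2.

An asymptotic polynomial time approximation scheme (APTAS) reaches cost $(1+\varepsilon)\mathrm{OPT}(I)+K(\varepsilon)$ in polynomial time for each fixed $\varepsilon$. We extend this notion to extra colors. A *$(q,K)$-scheme* receives $I$ and $\varepsilon\le w_1$, where $1/\varepsilon\ge2$ is an integer. In time polynomial in the input length $|I|$ and in $K(\varepsilon)$, it returns a $q(p,\varepsilon)$-packing of cost at most $(1+\varepsilon)\mathrm{OPT}(I)+K(\varepsilon)$. It is *fully polynomial* if $K(\varepsilon)=\varepsilon^{-O(1)}$.

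Dawande et al. [3] introduced the problem. Xavier and Miyazawa [17] found errors in their scheme and gave an APTAS for constant $C$. For identical bins, Epstein et al. [6] obtained a running time polynomial in $1/\varepsilon$ for constant $C$. They also proved that unbounded $C$ excludes an APTAS unless P = NP. The case in which all items have different colors is bin packing with cardinality constraints, for which see Epstein and Levin [7].

One way around the hardness is to enlarge the bins. Shachnai and Tamir [15] did this for constant $C$, and Jansen et al. [11] for arbitrary $C$. Twigg and Xavier [16] studied a different trade-off, between the number of bins and the number of bins spanned by each color. We know of no earlier scheme for unbounded $C$ that respects the bin sizes and relaxes only the bound $p$.

In this paper we prove the following results. All algorithms are deterministic.

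1. **One extra color restores the APTAS** (Theorem 3.5). There is a $(p+1,\,2^{\mathrm{poly}(1/\varepsilon)})$-scheme.
2. **A logarithmic factor gives a fully polynomial scheme** (Theorem 4.2). There is an $(O(p\log(1/\varepsilon)),\,\mathrm{poly}(1/\varepsilon))$-scheme. For identical bins, it yields $\mathrm{OPT}+O(\mathrm{OPT}^{1-\gamma})$ bins with $O(p\log n)$ colors each, for an absolute constant $\gamma>0$.
3. **The exponent of the logarithm is optimal** (Theorem 5.5). Fix $p$ and $\delta\in(0,1)$, and take identical bins. Unless P = NP, no polynomial time algorithm uses $\mathrm{OPT}+n^{1-\delta}$ bins with $p\log^{1-\delta}n$ colors each, and no scheme with $q\le p\log^{1-\delta}(1/\varepsilon)$ is fully polynomial. Under the Exponential Time Hypothesis (ETH), such a scheme cannot even have $K(\varepsilon)=2^{(1/\varepsilon)^{o(1)}}$.

Under ETH there are therefore three regimes. For $q=p$ there is no scheme. From $q=p+1$ up to $p\log^{1-\delta}(1/\varepsilon)$, the best $K$ is exponential in a power of $1/\varepsilon$. From a constant times $p\log(1/\varepsilon)$ on, it is polynomial.

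The condition $\varepsilon\le w_1$ is void for identical bins. For a fixed set of bin sizes it only asks that $\varepsilon$ be small. It is also used in [17], but we do not claim that it is without loss of generality when $C$ is unbounded.

## 2 The Algorithm of Xavier and Miyazawa

We first recall the algorithm of [17] and indicate where it needs few colors.

The algorithm applies the linear rounding of Fernandez de la Vega and Lueker [8] to the big items of each color separately. It enumerates the packings of the rounded items, recording in each bin the colors reserved for small items. A linear program then distributes the small items. The exponent of the running time depends on the number of bin configurations, and so on $C$.

Some dependence of this kind is unavoidable. Let $p=1$ and let each color be a copy of one instance of Partition, scaled to total size 2. The optimum is either $2C$ or at least $3C$, and it is NP-hard to tell which.

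Rounding all colors together, as proposed in [3], fails because replacing an item may bring a new color into a bin [17]. It does work if the rounded objects are monochromatic sets, which we call *pieces*, and a bin is limited to $q$ pieces. Any piece can then take the place of a larger one. The real difficulty is thus to cut the colors into pieces. We show that one extra color makes it possible to glue each color in advance into $\mathrm{poly}(1/\varepsilon)$ indivisible parts. This leaves a bounded number of ways to cut it.

## 3 An APTAS With One Extra Color

In this section we first bound $p$ and the total size of each color. We then glue the items, and finally round a linear program over pieces.

In Sections 3 and 4 we assume that $1/\varepsilon\ge4$ is an even integer and prove bounds with factor $1+O(\varepsilon)$. The hidden constants are absolute, so dividing $\varepsilon$ by a constant gives the stated results. The *pieces of a packing* are the nonempty intersections of its bins with the colors. A packing of cost $z$ has at most $z/\varepsilon$ bins, and $s(L)\le\mathrm{OPT}(I)$. We use two standard facts.

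**(F1)** Next Fit packs items of one color with total size $v$ into at most $2v+1$ bins of size 1.

**(F2)** Consider a linear system in non-negative variables. Suppose that each of several objects has its own variables, which must sum to 1, and that there are $j$ other constraints. At a vertex, the number of positive variables exceeds the number of objects by at most $j$. In particular, at most $j$ objects are *split*, that is, have more than one positive variable.

### 3.1 Bounding the Number of Colors per Bin

**Lemma 3.1** *Let $p>\varepsilon^{-9}$, $p'=\varepsilon^{-4}$ and $h=\lfloor p/(p'+1)\rfloor$. In polynomial time we can build an instance $I'$ with color bound $p'$ such that $\mathrm{OPT}(I')\le(1+O(\varepsilon))\mathrm{OPT}(I)+O(1)$. Every $q$-packing of $I'$ gives an $hq$-packing of $I$ of the same cost.*

*Proof.* We have $h\ge p'$, and hence $p/h\le p'+3$. Call an item small if its size is below $\sigma=\varepsilon^2$, and big otherwise. Let $v_c$ be the total size of the small items of color $c$. The color is *light* if $0<v_c<4\sigma/h$.

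We gather the small items into bundles of two kinds.

- List the small items of the colors that are not light, color by color. Cut the list into bundles of size in $[\sigma,2\sigma)$, the last one possibly smaller. Each bundle has at most $h/2+2\le h$ colors.
- Sort the light colors by non-increasing $v_c$ and cut them into groups of $h$, the last one possibly smaller. The small items of a group form a bundle, of size below $4\sigma$.

The items of $I'$ are the big items and the bundles, each with a color of its own. The last claim of the lemma follows.

Take an optimal packing of $I$, with $N$ bins, and remove its small items. Give new bins to the last bundle of the first kind and to the first bundle of the second kind. We assign the other bundles fractionally.

A bundle of the first kind is spread over the bins in proportion to the room vacated by colors that are not light. These bundles fit in that room. Together with the big items they amount to at most $1/\sigma$ objects per bin.

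Let $v_{cB}$ be the part of $v_c$ that was in bin $B$. For $j\ge2$, assign to $B$ the fraction $\frac1h\sum_c v_{cB}/v_c$ of the $j$-th bundle of the second kind, where $c$ ranges over group $j-1$. This bundle has size at most $hv_c$ for each such $c$. So these bundles fit in the room vacated by light colors, and they amount to at most $p/h$ objects per bin.

Each bin now has at most its original load and at most $p'+3+1/\sigma$ objects. By (F2), we can keep these two bounds while splitting at most $2N$ bundles. Move the split bundles to new bins, $1/(4\sigma)$ per bin. From each bin with more than $p'$ objects, remove the smallest ones until $p'$ remain. At most $2N/\sigma$ objects are removed in this way, each of size at most $1/p'$, and we pack them $p'$ per bin. In all we open $O(\varepsilon^2N)+O(1)=O(\varepsilon)\mathrm{OPT}(I)+O(1)$ bins. □

Since $h(p'+1)\le p$, it suffices to prove both of our algorithmic theorems for $p\le\varepsilon^{-9}$. We assume this from now on and put $\eta=\varepsilon^2/p$. An optimal packing has at most $\varepsilon\,\mathrm{OPT}(I)/\eta$ pieces.

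### 3.2 Splitting the Heavy Colors

Let $T=3/(\eta\varepsilon)^2$. A color of total size $v\ge2T$ is *heavy*. We sort its items by non-increasing size and deal them cyclically to $r=\lfloor v/T\rfloor$ new colors. Afterwards every color has total size at most $3T$. A $q$-packing for the new colors is also one for the old colors.

**Lemma 3.2** *Splitting the heavy colors multiplies the optimum by at most $1+O(\varepsilon)$.*

*Proof.* Fix an optimal packing and a heavy color, with total size $v$ and $N_c$ pieces. Here an item is big if its size is at least $\eta$, and small otherwise. Let $v'$ be the total size of the small items of the color.

Put $b=\varepsilon T$ and cut the sorted big items into groups of $rb$ items, the last one possibly smaller. Since $v<2rT$, there are at most $G=3/(\eta\varepsilon)$ groups. Each new color has at most $b$ items in each group, and its small items have total size at most $v'/r+\eta$.

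We want to distribute the pieces among the new colors. Each new color should get at least $b$ items of every group but the last, and small items of total size at least $v'/r$. Giving a fraction $1/r$ of every piece to every new color achieves this. By (F2), there is a solution with at most $rG$ split pieces. We give these pieces to nobody. They have total size at most $rG$ and contain at most $rG/\eta$ big items.

Now empty all the pieces, and refill each unsplit one with items of the new color that owns it. Items of group $j+1$ take the places of items of group $j$. Small items greedily fill the room vacated by small items. No bin gains in load or in number of colors.

The items left over are the first group, at most $rG/\eta$ other big items, and small items of total size at most $r\eta+rG+\eta N_c$. We have $rb=rG/\eta=\varepsilon rT\le\varepsilon v$. By (F1), packing the leftovers of each new color separately costs $O(\varepsilon v+\eta N_c)$. The sum over all heavy colors is $O(\varepsilon)\mathrm{OPT}(I)$. □

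From now on, any color can be packed by itself into at most $a=7T$ bins.

### 3.3 Gluing the Items of Each Color

Define
$$m=a/\eta,\qquad d=2mp,\qquad t=d(2+1/\varepsilon),\qquad F=2mt+2 .$$
All these numbers are $\varepsilon^{-O(1)}$. We partition each color into *atoms*.

If a color has at most $F$ items, each item is an atom. Otherwise the color is *glued*. We compute $\tau>0$, depending on the color, such that
$$\sum_e\min(s_e,\tau)=F\tau,$$
where $e$ ranges over its items. Such a $\tau$ exists because $\sum_e\min(s_e/\tau,1)$ goes continuously from the number of items to 0.

Each item of size at least $\tau$ is an atom. The other items are gathered into *chunks* of size in $[\tau,2\tau)$, with possibly one smaller chunk, and each chunk is an atom. An atom of size at least $\tau$ is *regular*. By the equation for $\tau$, the number of regular atoms is at most $F$ and at least $(F-1)/2\ge mt$. So every color has at most $F+1$ atoms. Chunks fit in a bin, since $2\tau\le6T/F\le1$.

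In the following definition, a piece is a nonempty set of atoms of one color with size at most 1. A *$q$-configuration* is a set $B$ of at most $q$ pieces whose sizes sum to at most 1. Its cost $w(B)$ is the smallest bin size that is at least this sum.

A *fractional $q$-packing* has two parts. The first is, for each color $c$, a probability distribution $\lambda_c$ on the partitions of its atoms into pieces. The second is a weight $x_B\ge0$ for each $q$-configuration. Writing $\lambda(P)$ for the probability that piece $P$ occurs in the partition of its color, we require
$$\sum_{B\ni P}x_B\ge\lambda(P)\qquad\text{for every piece }P. \tag{1}$$
The cost is $\sum_B w(B)x_B$.

Gluing may destroy every good $p$-packing. The next lemma shows that one random cut per bin repairs the damage.

**Lemma 3.3** *There is a fractional $(p+1)$-packing of cost at most $(1+\varepsilon)^2\mathrm{OPT}(I)$. Each configuration it uses consists of pairwise disjoint pieces of at most $p$ colors.*

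*Proof.* In an optimal packing of the items, at most $\varepsilon\,\mathrm{OPT}(I)/(\eta m)$ colors have more than $m$ pieces. Repack each of them by itself. The cost grows by at most $\varepsilon\,\mathrm{OPT}(I)$, and now every color has at most $m$ pieces. Call this packing $\mathcal P$.

For each glued color, remove the items smaller than $\tau$ from its pieces. Insert chunks into the vacated room for as long as some chunk fits in some piece. The total size of the remaining chunks equals the unused room. If any chunk remains, each piece has unused room below $2\tau$. So the remaining chunks have total size below $2m\tau$.

Add all remaining chunks to a piece with the largest number of regular atoms, and call this piece *special*. It has at least $t$ regular atoms and has grown by less than $2m\tau$. No other piece has grown. Discard empty pieces.

A bin $B$ of $\mathcal P$ with no special piece gives a configuration of weight 1. In any other bin, let $P$ be a special piece whose color has the largest $\tau$. The new content of the bin has size at most $s(B)+d\tau$, where $s(B)$ is its load in $\mathcal P$. Fix a sequence of $t$ regular atoms of $P$, and let $A_j$ consist of the first $j$ of them. Choose $j$ uniformly in $\{d,\dots,t-d\}$ and cut $P$ into $A_j$ and $P\setminus A_j$. These cuts define the distributions $\lambda_c$.

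For each $j$ in this range, let $B_j$ consist of $P\setminus A_j$, the set $A_{j-d}$ if it is nonempty, and the other pieces of the bin. It omits $d$ regular atoms of $P$, so its size is at most $s(B)$. Give it weight $1/(t-2d+1)$.

This satisfies (1) for all pieces arising from the bin, except the $d$ pieces $A_j$ with $t-2d<j\le t-d$. Each of these also omits at least $d$ regular atoms of $P$, and so has size at most $s(B)$. Make each a configuration by itself, with the same weight. The total cost charged to $B$ is at most
$$\Big(1+\frac{d}{t-2d+1}\Big)w(B)\le(1+\varepsilon)w(B).$$
□

### 3.4 Packing the Pieces With Linear Rounding

**Lemma 3.4** *Given a fractional $q$-packing of cost $z$, we can find a $q$-packing of cost at most $(1+\varepsilon)z+O(aq/\varepsilon^2)$. The time is polynomial in $|I|$, $1/\varepsilon$ and the length of the given solution.*

*Proof.* Every configuration costs at least $\varepsilon$, so (1) gives $\sum_P\lambda(P)\le qz/\varepsilon$. Sort the pieces with $\lambda(P)>0$ by non-increasing size, ignoring colors. Put $\Gamma=\varepsilon z$. Cut the list into groups $G_1,\dots,G_g$ whose $\lambda$-mass lies in $[\Gamma,\Gamma+1)$, the last one possibly lighter. Then $g\le q/\varepsilon^2+1$.

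Consider the following program in non-negative variables, restricted to the partitions $\Pi$ and configurations $B$ used by the given solution:
$$
\begin{aligned}
\min\ &\textstyle\sum_B w(B)x_B\\
&\textstyle\sum_{\Pi}\lambda_c(\Pi)=1 &&\text{for every color } c,\\
&\textstyle\sum_{c,\Pi}|\Pi\cap G_i|\,\lambda_c(\Pi)\le\Gamma+1 &&\text{for } i\le g,\\
&\textstyle\sum_B|B\cap G_i|\,x_B\ge\Gamma &&\text{for } i<g .
\end{aligned}\qquad\text{(LPR)}
$$
The given solution is feasible. Compute an optimal vertex. By (F2), at most $2g$ colors are split and at most $2g$ of the $x_B$ are positive.

Pack each split color by itself, at total cost at most $2ga$. For each $B$, open $\lceil x_B\rceil$ bins of size $w(B)$, with one place for each piece of $B$. This costs at most $z+2g$.

Each remaining color has a single partition. Together these partitions have at most $\Gamma+1$ pieces in $G_{i+1}$, and there are at least $\Gamma$ places coming from $G_i$. So all but at most one of these pieces can be given such a place. At most $\Gamma+g$ pieces are left, including those of $G_1$, and each gets its own bin. Every bin holds at most $q$ pieces, and hence at most $q$ colors. □

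Figure 1 summarizes the algorithm.

> **ALGORITHM** $\mathrm{A}_{+1}(I,\varepsilon)$
>
> *Input:* An instance $I$ with all bin sizes in $[\varepsilon,1]$.
>
> *Output:* A $(p+1)$-packing of $I$.
>
> 1. If $p>\varepsilon^{-9}$, replace $I$ and $p$ by $I'$ and $p'$ of Lemma 3.1.
> 2. Split the heavy colors.
> 3. Partition each color into at most $F+1$ atoms.
> 4. Compute a nearly cheapest fractional $(p+1)$-packing.
> 5. Round it by Lemma 3.4.
> 6. Restore the original items and colors, and return the packing.

Figure 1: The scheme with one extra color.

**Theorem 3.5** *For any $p$, any number of colors and any $\varepsilon\le w_1$, a $(p+1)$-packing of cost at most $(1+\varepsilon)\mathrm{OPT}(I)+\varepsilon^{-O(1)}$ can be found in time $2^{\varepsilon^{-O(1)}}|I|^{O(1)}$.*

*Proof.* It remains to implement Step 4. The cheapest fractional $(p+1)$-packing is the optimum of a linear program. Its dual maximizes $\sum_c z_c$ subject to $y\ge0$ and
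$$z_c\le\sum_{P\in\Pi}y_P\ \text{ for each partition $\Pi$ of color $c$},\qquad \sum_{P\in B}y_P\le w(B)\ \text{ for each configuration } B .$$
There are at most $C2^{F+1}$ pieces and at most $C(F+1)^{F+1}$ constraints of the first kind. We check these constraints directly.

For each bin size, separating the constraints of the second kind is a knapsack problem with a cardinality constraint. This problem has a fully polynomial approximation scheme [2]. So we either find a violated constraint or certify that $(y,z)/(1+\varepsilon)$ is feasible. By the usual argument with the ellipsoid method [12], the primal program restricted to the configurations found has value at most $1+\varepsilon$ times the optimum, plus 1.

Lemmas 3.1–3.4 now bound the cost by $(1+O(\varepsilon))\mathrm{OPT}(I)+\varepsilon^{-O(1)}$. □

## 4 A Fully Polynomial Scheme With a Logarithmic Factor

To avoid listing all partitions of a color, we solve the ordinary configuration program on the atoms and build partitions from its solution. Let $B$ range over the sets of atoms with size at most 1 and at most $p$ colors:
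$$\min\sum_B w(B)x_B,\qquad \sum_{B\ni e}x_B\ge1\ \text{ for every atom } e,\qquad x\ge0. \qquad\text{(LPC)}$$

Replace each configuration of Lemma 3.3 by the union of its pieces. As these pieces are disjoint, (1) shows that the result is feasible for LPC. So LPC has value at most $(1+\varepsilon)^2\mathrm{OPT}(I)$.

The separation problem of the dual is the knapsack problem with at most $p$ colors. It has a fully polynomial approximation scheme for any number of colors [15]. As before, we obtain a solution $x$ of cost $(1+O(\varepsilon))\mathrm{OPT}(I)+1$, now in time polynomial in $|I|$ and $1/\varepsilon$.

**Lemma 4.1** *From a solution of LPC of cost $z$, we can compute a fractional $O(p\log(1/\varepsilon))$-packing of cost at most $(z+1)/(1-\varepsilon)$. The time is polynomial in $|I|$, $1/\varepsilon$ and the length of the solution.*

*Proof.* Let $R$ be the least perfect square that is at least 4 and at least the number of positive $x_B$. Let $H$ be the Margulis–Gabber–Galil multigraph on $R$ vertices [10, Section 8]. It is 8-regular, with loops counted twice, and has $4R$ edges. With $\beta=1/20$, at least $8\beta|Y|$ edges leave any set $Y$ of at most $R/2$ vertices. Hence at least $4(1+\beta)|Y|$ edges touch such a set, and at most $4(1-\beta)|Y|$ lie inside it. Put
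$$\mu=\lceil24\beta^{-2}\ln((F+1)/\varepsilon)\rceil=O(\log(1/\varepsilon)),\qquad M=4\mu R .$$

Take $\lceil Mx_B\rceil$ bins with content $B$, for each $B$. Delete surplus atoms so that every atom occurs in exactly $M$ bins. These bins cost at most $M(z+1)$. We distribute their contents among $M$ copies of each color.

*Assigning bins to edges.* Fix a color. Each vertex of $H$ owns $4\mu$ of its copies. Assign each bin containing the color to an edge of $H$. For an atom $e$ of the color and an edge $f$, let $N_{ef}$ count the bins assigned to $f$ that contain $e$. Define
$$\Phi_e=\sum_f\max\{0,\ |N_{ef}-\mu|-\beta\mu/2\}.$$

Under an independent uniform assignment, $N_{ef}$ is binomial with mean $\mu$. By the Cauchy–Schwarz inequality and the Chernoff bound, each term of $\Phi_e$ has expectation at most $\sqrt{2\mu}\,\exp(-\beta^2\mu/24)$. Thus
$$\mathbb E\sum_e\Phi_e\le(F+1)M\exp(-\beta^2\mu/24)\le\varepsilon M .$$
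The conditional expectations involve only binomial distributions and can be computed exactly. Fixing the bins one at a time, we find an assignment with $\sum_e\Phi_e\le\varepsilon M$.

*Matching atoms to copies.* An occurrence of $e$ in a bin may be sent to any copy owned by an end of that bin's edge. We claim that the edges touching any vertex set $Y$ carry at least $4\mu|Y|-\Phi_e$ occurrences of $e$. If $|Y|\le R/2$, they carry at least
$$(1-\beta/2)\mu\cdot4(1+\beta)|Y|-\Phi_e\ge4\mu|Y|-\Phi_e .$$
Otherwise, the edges inside the complement $X$ of $Y$ carry at most
$$(1+\beta/2)\mu\cdot4(1-\beta)|X|+\Phi_e\le4\mu|X|+\Phi_e$$
of the $M$ occurrences, and the claim follows again.

By the deficiency form of Hall's theorem, a maximum matching between the occurrences of $e$ and the copies misses at most $\Phi_e$ copies. Compute such a matching for every atom. At least $(1-\varepsilon)M$ copies are *complete*, meaning that they receive every atom of the color.

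*The fractional packing.* The atoms that one bin sends to one complete copy form a piece, if there are any. Each complete copy is partitioned into such pieces. Let $\lambda_c$ choose a complete copy uniformly at random.

A bin yields at most $8\mu$ pieces of each of its colors, and so an $8\mu p$-configuration. Give this configuration weight $1/((1-\varepsilon)M)$. Each occurrence of a piece in a complete copy corresponds to its own occurrence in a configuration, so (1) holds. The cost is at most $(z+1)/(1-\varepsilon)$. □

**Theorem 4.2** *For any $p$, any number of colors and any $\varepsilon\le w_1$, an $O(p\log(1/\varepsilon))$-packing of cost at most $(1+\varepsilon)\mathrm{OPT}(I)+\varepsilon^{-O(1)}$ can be found in time polynomial in $|I|$ and $1/\varepsilon$. For identical bins and $n\ge2$, an $O(p\log n)$-packing with $\mathrm{OPT}(I)+O(\mathrm{OPT}(I)^{1-\gamma})$ bins can be found in polynomial time, where $\gamma>0$ is an absolute constant.*

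*Proof.* In Figure 1, replace Step 4 by the solution of LPC followed by Lemma 4.1. Lemma 3.4 is then applied with $q=8\mu p=\varepsilon^{-O(1)}$, which gives the first claim.

Let the additive term be $O(\varepsilon^{-\kappa})$. For identical bins, run the algorithm for $1/\varepsilon=2,\dots,n+1$ and keep the best packing. The value $1/\varepsilon=\lceil\mathrm{OPT}(I)^{\gamma}\rceil+1$ with $\gamma=1/(\kappa+1)$ gives the second claim. □

## 5 A Lower Bound on the Number of Colors per Bin

In this section we show that the factor in Theorem 4.2 is nearly the best possible. Bins are identical, and the parameters are independent of those of Sections 3 and 4.

We reduce from a covering problem with a large gap. Each color will be a copy of the ground set, and each full bin will stand for one set of the family. For a small additive error to force most bins to be full, item sizes must have only logarithmically many bits. We therefore need a hard set system that is described by very few coordinates.

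A *subcube system* is a set $\mathcal U\subseteq[M_1]\times\dots\times[M_d]$ of points together with an indexed family $\mathcal S$ of subsets. Each member of $\mathcal S$ consists of all points of $\mathcal U$ with prescribed values on some of the coordinates.

An instance of Label Cover is a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a set $\pi_e\subseteq\Sigma\times\Sigma$ of satisfying pairs for each edge. Its value is the largest fraction of edges that a labeling of the vertices satisfies. We use the following result of Dinur and Steurer [5, Theorem 6.4].

*For every constant $\alpha>0$ and for $\xi=\xi(\nu)$, 3SAT formulas of size $\nu$ reduce to Label Cover instances of size $\nu^{O(1)}\mathrm{poly}(1/\xi)$ with $|\Sigma|\le\exp(\xi^{-\alpha})$. Satisfiable formulas give value 1, and unsatisfiable ones give value at most $\xi$.*

Edge weights, if present, can be replaced by parallel edges at the price of doubling $\xi$.

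Fix $\delta\in(0,1)$ and let $\nu$ be large. We take $\xi=\log^{-3}\nu$ and $\alpha=\delta/24$, for which the reduction runs in polynomial time. Let $k$ be the power of two in $[\log^{1-\delta/2}\nu,\,2\log^{1-\delta/2}\nu)$. By adding unused labels, we make $\Sigma$ a field of characteristic 2 with $|\Sigma|\ge k$ and $\log|\Sigma|=O(\log^{\delta/8}\nu)$. Put
$$\ell=16k,\qquad r=4\ell\log|\Sigma|,\qquad t=\lceil16/\delta\rceil,\qquad D=t\lceil r^{1/t}\rceil .$$
Then $r=O(\log^{1-3\delta/8}\nu)$ and $D=O(\log^{\delta/16}\nu)$. Constants in this section may depend on $\delta$.

### 5.1 A Gadget With Few Coordinates

Given sets $T_1,\dots,T_r\subseteq\Sigma$ and a vector $f\in\{0,1\}^r$, let $R(f)$ be the set of labels that lie in no $T_j$ with $f_j=1$.

**Lemma 5.1** *In time $\nu^{O(1)}$ we can find $T_1,\dots,T_r$ such that every label lies in at most $2r/k$ of them, and at most $2^{3r/4}$ vectors $f$ have $|R(f)|\ge\ell$.*

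*Proof.* Fix $\Sigma_0\subseteq\Sigma$ with $|\Sigma|/k$ elements. Let $T_j=\{a: y_ja+y_j'\in\Sigma_0\}$, where all $y_j,y_j'\in\Sigma$ are uniform and independent. Labels belong to $T_j$ pairwise independently, each with probability $1/k$. By the Chernoff bound, some label lies in more than $2r/k$ sets with probability at most $|\Sigma|\exp(-r/(3k))<1/2$.

By Chebyshev's inequality, $T_j$ misses a given set of $\ell$ labels with probability at most $1/16$. So more than $r/2$ of the $T_j$ miss it with probability at most $2^r16^{-r/2}=2^{-r}$. There are at most $|\Sigma|^\ell=2^{r/4}$ sets of $\ell$ labels.

Hence some choice has the first property and makes every set of $\ell$ labels meet at least $r/2$ of the $T_j$. Such a set is then contained in $R(f)$ for at most $2^{r/2}$ vectors $f$, which gives the second property. Exhaustive search takes time $|\Sigma|^{O(r)}=\nu^{o(1)}$. □

We cannot afford a coordinate for each of the $r$ bits of $f$. We produce these bits from $D$ coordinates, in the manner of the generator of Babai, Nisan and Szegedy [1].

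Let $\mathbb F$ be the field with $A=2^{2^{t+2}r}$ elements, and let $\mathrm{Tr}$ be its trace onto $\mathbb F_2$. Choose distinct $t$-element sets $J_1,\dots,J_r\subseteq[D]$. For $x\in\mathbb F^D$ define
$$\chi_j(x)=(-1)^{\mathrm{Tr}\left(\prod_{i\in J_j}x_i\right)},\qquad f_j(x)=\frac{1+\chi_j(x)}2,\qquad f(x)=(f_1(x),\dots,f_r(x)).$$
A function of $x$ is *$j$-local* if it depends only on the restriction $x_{J_j}$. Expectations below are over uniform $x$.

Suppose that $g_i$ is $i$-local and $|g_i|\le1$ for every $i\ne j$. Then
$$\Big|\,\mathbb E\Big[\chi_j\prod_{i\ne j}g_i\Big]\Big|\le2^{-3r}. \tag{2}$$
The argument is that of [1]. Fix the coordinates outside $J_j$. Each $g_i$ ignores some coordinate of $J_j$. After $t$ applications of the Cauchy–Schwarz inequality, the $2^t$-th power of the conditional expectation is at most
$$\mathbb E_{x,x'}\,(-1)^{\mathrm{Tr}\left(\prod_{i\in J_j}(x_i+x_i')\right)} .$$
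Averaging over the last factor shows that this is the probability that one of the other $t-1$ factors is zero. It is at most $t/A$, and $(t/A)^{1/2^t}\le2^{-3r}$.

**Lemma 5.2** *For each $j$, let $F_j$ be a $j$-local function with values in $\{0,1\}$ and $F_j\le f_j$. If $\sum_j\mathbb E F_j\le r/25$, there is an $x$ such that $F_j(x)=0$ for all $j$ and $|R(f(x))|<\ell$.*

*Proof.* The idea is to perturb $1-F_j$ so that it becomes positive, by a term that (2) makes negligible. Let $g_j=1-F_j+\chi_j/4$. Since $F_j=1$ implies $\chi_j=1$, the values of $g_j$ lie in $\{1/4,3/4,5/4\}$, and
$$\log g_j=\tfrac12\log\tfrac{15}{16}+\tfrac12\chi_j\log\tfrac53-F_j\log5 .$$
By (2), $|\mathbb E\chi_j|\le2^{-3r}$. Hence $\mathbb E\log g_j\ge-0.05-2.4\,\mathbb EF_j$, and these bounds sum to at least $-r/6$. Jensen's inequality gives $\mathbb E\prod_jg_j\ge2^{-r/6}$.

Replace the factors $g_j$ by $1-F_j$ one at a time. By (2), each step changes the expectation by at most $2^r2^{-3r}$. Therefore
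$$\Pr[F_j(x)=0\text{ for all }j]\ge2^{-r/6}-2^{-r}.$$

In the same way, replace the factors of $\prod_j(1\pm\chi_j)/2$ by $1/2$ one at a time. This shows that $f(x)$ takes any given value with probability at most $2^{-r}+r2^{-3r}\le2^{1-r}$. By Lemma 5.1,
$$\Pr[\,|R(f(x))|\ge\ell\,]\le2^{1-r/4}.$$
As $r\ge64$, this is smaller than $2^{-r/6}-2^{-r}$. □

### 5.2 Covering Points by Subcubes

The next reduction follows the plan of Lund and Yannakakis [13] for Set Cover, with the gadget above in place of their set systems. Degrees are reduced with expanders, an idea of Papadimitriou and Yannakakis [14].

**Lemma 5.3** *From a formula of size $\nu$ we can build in polynomial time a subcube system with $m$ sets, each having at most $N$ points, such that:*

*(i) if the formula is satisfiable, some family of at most $2m/k$ sets covers $\mathcal U$;*

*(ii) otherwise, no family of at most $m/100$ sets covers $\mathcal U$;*

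*(iii) $d=O(\log^{1/16}\nu)$ and $N^d\prod_iM_i=\nu^{O(1)}$.*

*Proof.* For each edge $e=(u,v)$ of the Label Cover instance, create a left *node* $(e,u)$ and a right node $(e,v)$. The nodes of a vertex form its *cloud*. On each cloud, put a $\Delta$-regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $\theta=1/(8|\Sigma|^2)$. Constant-degree expanders can be constructed on any number of vertices (see [4]). Adding loops and taking a power gives $\Delta=|\Sigma|^{O(1)}$.

A *link* is a triple $(e,z,z')$, where $z$ is a neighbor of $(e,u)$ and $z'$ is a neighbor of $(e,v)$. Each node is in at most $\Delta^2$ links.

The points of $\mathcal U$ are the tuples $(e,z,z',x,x')$ such that $(e,z,z')$ is a link, $x,x'\in\mathbb F^D$, and no pair in $R(f(x))\times R(f(x'))$ satisfies $e$. There are $d=2D+3$ coordinates, whose values we identify with positive integers.

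There is a set $S(z,j,\omega)$ for each node $z$, each $j\in[r]$, and each $\omega\in\mathbb F^{J_j}$ on which $f_j$ equals 1. If $z$ is a left node, the set consists of the points with left node $z$ and $x_{J_j}=\omega$. If $z$ is a right node, it consists of the points with right node $z$ and $x'_{J_j}=\omega$. The number $\Omega$ of admissible $\omega$ is the same for all $j$, so $m=2|E|r\Omega$.

We may take $N=\Delta^2A^{2D}$. Then $\log(N^d\prod_iM_i)=O(\log\nu+D^2r)=O(\log\nu)$. This proves (iii) and the bound on the time.

*Proof of (i).* Take a labeling that satisfies every edge. For each node $z$, choose all sets $S(z,j,\omega)$ such that $T_j$ contains the label of the vertex of $z$. By Lemma 5.1, at most $2m/k$ sets are chosen.

Consider a point $(e,z,z',x,x')$, and let $a,b$ be the labels of the ends of $e$. Then $a\notin R(f(x))$ or $b\notin R(f(x'))$. In the first case, $a\in T_j$ for some $j$ with $f_j(x)=1$, and the chosen set $S(z,j,x_{J_j})$ covers the point. The second case is symmetric.

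*Proof of (ii).* Suppose that at most $m/100$ sets cover $\mathcal U$. Call a node *good* if at most $r\Omega/25$ of its sets are chosen. At most $|E|/2$ nodes are not good.

For a good node $z$, let $F_j(x)=1$ exactly when $S(z,j,x_{J_j})$ exists and is chosen. Since $\Omega\le A^t$, Lemma 5.2 applies. It gives a vector $x^z$ on which all $F_j$ vanish, and a list $R_z=R(f(x^z))$ of fewer than $\ell$ labels. For the other nodes, put $R_z=\emptyset$.

If both nodes of a link $(e,z,z')$ are good, the tuple $(e,z,z',x^z,x^{z'})$ meets the conditions of no chosen set. So it is not in $\mathcal U$, which means that some pair in $R_z\times R_{z'}$ satisfies $e$.

Pick $e$ uniformly, and then pick the neighbors $z$ and $z'$ uniformly and independently. Then $z$ is a uniform left node and $z'$ is a uniform right node. Both are good with probability at least $1/2$. For a node $y$, let $\varphi_y(a)$ be the probability that a random neighbor of $y$ has $a$ in its list. We have shown that
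$$\mathbb E_{e=(u,v)}\sum_{(a,b)\in\pi_e}\varphi_{(e,u)}(a)\,\varphi_{(e,v)}(b)\ge\frac12 .$$

For a vertex $v$, let $\varphi_v(a)$ be the fraction of the nodes in its cloud whose list contains $a$. By the eigenvalue bound, $|\varphi_y(a)-\varphi_v(a)|$ has mean at most $\theta$ over the nodes $y$ of the cloud. Hence
$$\mathbb E_{e=(u,v)}\sum_{(a,b)\in\pi_e}\varphi_u(a)\,\varphi_v(b)\ge\frac12-2\theta|\Sigma|^2=\frac14 .$$

Since $\sum_a\varphi_v(a)\le\ell$, we can label the vertices independently so that $v$ gets $a$ with probability at least $\varphi_v(a)/\ell$. The value of the instance is then at least $1/(4\ell^2)$, which exceeds $2\xi$ for large $\nu$. So the formula is satisfiable. □

### 5.3 From Covers to Packings

We now turn the subcube system into items. We use mixed-radix sizes and dummy copies, as in the classical reduction to 4-Partition [9]. If some point lies in no set, the formula is unsatisfiable by (i), so we assume that this does not happen.

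Let $p\le2^{\sqrt{\log\nu}}$ and $Q=pN$. For a point $u$, let $\psi(u)=(u_1,u_1^2,\dots,u_d,u_d^2)$. Let $b=Q\cdot(M_1^2,M_1^2,\dots,M_d^2,M_d^2)$. There are three kinds of items, each carrying a vector of non-negative integers:

| Item | Vector |
|---|---|
| item of a point $u$, *real* or *dummy* | $(1,\,0,\,0,\,\psi(u))$ |
| *tag* of a set $S$ | $(1+Q-p\lvert S\rvert,\ 1,\ 0,\ b-p\sum_{u\in S}\psi(u))$ |
| *key*, *open* or *closed* | $(1,\,0,\,1,\,\mathbf 0)$ |

The *target* is $(Q+2,1,1,b)$. No entry of an item exceeds the corresponding entry of the target.

The *value* of a vector is the integer it represents in mixed radix, with the first entry most significant. Every other position has radix $(Q+2)\beta+1$, where $\beta$ is the entry of the target in that position. Let $W$ be the value of the target. By (iii) and the bound on $p$, we have $W=\nu^{O(1)}$.

Every item has first entry at least 1. So a set of items of total value at most $W$ has at most $Q+2$ members, and adding their values produces no carries.

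An item of value $y$ gets size
$$\frac{(Q+1)y+\rho}{(Q+1)W+Q},$$
where $\rho=1$ for real items, $\rho=Q$ for closed keys, and $\rho=0$ otherwise. The total value in a bin is at most $W$. We call the bin *full* if it equals $W$.

A *block* uses $p$ colors of its own. For each of these colors and each point $u$, it has as many items of $u$ as there are sets containing $u$. One of them is real and the others are dummies. The block also has one tag for each set, and $m$ keys, of which $\lfloor2m/k\rfloor$ are open. Tags and keys get the first color of the block.

The vectors of a block sum to $m$ times the target, so its total value is $mW$. It has $n_0=\nu^{O(1)}$ items. Let $I_Z$ be the instance made of $Z$ blocks.

**Lemma 5.4** *If the formula is satisfiable, then $\mathrm{OPT}(I_Z)\le Zm$. Otherwise, every $q$-packing of $I_Z$ with $q\le pk/400$ has more than $Zm+Z/(kW)$ bins.*

*Proof.* In the first case, extend the cover from (i) to exactly $\lfloor2m/k\rfloor$ sets. In each block, use one bin for each set $S$. It receives the tag of $S$, a key, and one item of each point of $S$ in each of the $p$ colors. The sets of the cover receive the open keys, and the real items of each point go to one covering set that contains it. Each bin has value $W$, has $\sum\rho\le Q$, and has at most $p$ colors.

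For the second case we examine a full bin. Its vectors sum to the target. So it contains one key, the tag of one set $S$, and exactly $p|S|$ items of points, whose vectors $\psi$ sum to $p\sum_{u\in S}\psi(u)$. If $S$ prescribes the value $\omega_i$ on coordinate $i$, then
$$\sum_{\text{point items } u\text{ in the bin}}(u_i-\omega_i)^2=p\sum_{u\in S}(u_i-\omega_i)^2=0 .$$
Thus all these points belong to $S$. Moreover $\sum\rho\le Q$, so a full bin with a real item has an open key.

Suppose that a $q$-packing has at most $Zm+Z/(kW)$ bins. Values are integers and their total is $ZmW$, so at most $Z/k$ bins are not full. These bins contain at most $qZ/k\le pZ/2$ colors. Hence at least $pZ/2$ colors appear only in full bins.

At most $2Zm/k$ full bins have an open key, and each has at most $q$ colors. One of the colors that appear only in full bins therefore meets at most
$$\frac{q\cdot2Zm/k}{pZ/2}\le\frac m{100}$$
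of them. These bins contain all its real items, so the sets of their tags cover $\mathcal U$. This contradicts (ii). □

**Theorem 5.5** *Fix $p\ge1$ and $\delta\in(0,1)$, and consider identical bins.*

*(a) Unless P = NP, no polynomial time algorithm finds, for all large $n$, a $(p\log^{1-\delta}n)$-packing with at most $\mathrm{OPT}(I)+n^{1-\delta}$ bins.*

*(b) Suppose that there is a $(q,K)$-scheme with $q\le p\log^{1-\delta}(1/\varepsilon)$ for all small $\varepsilon$. If $K(\varepsilon)=\varepsilon^{-O(1)}$, then P = NP. If $K(\varepsilon)=2^{(1/\varepsilon)^{o(1)}}$, then ETH is false.*

*Proof.* For (a), take $Z=(kWn_0)^{\lceil1/\delta\rceil}$. Then $n=Zn_0=\nu^{O(1)}$ and $n^{1-\delta}\le Z/(kW)$. For large $\nu$ we also have $\log^{1-\delta}n\le k/400$. By Lemma 5.4, the algorithm uses at most $Zm+Z/(kW)$ bins on $I_Z$ exactly when the formula is satisfiable.

For (b), take $\varepsilon=1/(2kWm)$. Then $1/\varepsilon=\nu^{O(1)}$, and $q\le pk/400$ for large $\nu$. Let $K'$ be an integer upper bound on $K(\varepsilon)$, and take $Z=2kWK'$. We have $\varepsilon Zm+K(\varepsilon)\le Z/(kW)$. By Lemma 5.4, the scheme decides satisfiability in time polynomial in $\nu$ and $K'$.

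In the first case this time is polynomial in $\nu$. In the second case we may take $K'=2^{\lceil\nu^{\zeta}\rceil}$ for any fixed $\zeta>0$ and all large $\nu$, which contradicts ETH. □

The proof of (a) also works for $p=2^{\lfloor\sqrt{\log\nu}\rfloor}$. For this value, $p+\log^cn\le2p$ for every constant $c$ and large $\nu$. So when $p$ is part of the input, the factor $O(\log n)$ in Theorem 4.2 cannot be replaced by a polylogarithmic number of additional colors, unless P = NP.

## References

[1] L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences*, 45(2):204–232, 1992.

[2] A. Caprara, H. Kellerer, U. Pferschy, and D. Pisinger. Approximation algorithms for knapsack problems with cardinality constraints. *European Journal of Operational Research*, 123(2):333–345, 2000.

[3] M. Dawande, J. Kalagnanam, and J. Sethuraman. Variable sized bin packing with color constraints. *Electronic Notes in Discrete Mathematics*, 7:154–157, 2001.

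[4] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), article 12, 2007.

[5] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proc. STOC*, 2014. Full version: arXiv:1305.1979.

[6] L. Epstein, C. Imreh, and A. Levin. Class constrained bin packing revisited. *Theoretical Computer Science*, 411(34–36):3073–3089, 2010.

[7] L. Epstein and A. Levin. AFPTAS results for common variants of bin packing: A new method to handle the small items. arXiv:0906.5050, 2009.

[8] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. *Combinatorica*, 1(4):349–355, 1981.

[9] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[10] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43(4):439–561, 2006.

[11] K. Jansen, A. Lassota, and M. Maack. Approximation algorithms for scheduling with class constraints. In *Proc. SPAA*, 2020. Full version: arXiv:1909.11970.

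[12] N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In *Proc. FOCS*, pages 312–320, 1982.

[13] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5):960–981, 1994.

[14] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3):425–440, 1991.

[15] H. Shachnai and T. Tamir. Polynomial time approximation schemes for class-constrained packing problems. *Journal of Scheduling*, 4(6):313–338, 2001.

[16] A. Twigg and E. C. Xavier. Locality-preserving allocations problems and coloured bin packing. arXiv:1508.03992, 2015.

[17] E. C. Xavier and F. K. Miyazawa. An APTAS for the variable-sized bin packing problem with color constraints. Technical Report IC-05-15, Instituto de Computação, Universidade Estadual de Campinas, 2005.
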